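# Learning Linear Separators by a Single Random Walk, with Optimal Labels, Instances and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner reads unlabeled instances, asks a teacher to label some of them, and computes. Fine, Gilad-Bachrach and Shamir showed that for linear separators in $\mathbb R^n$, under the uniform distribution, the number of labels can be logarithmic in $1/\epsilon$ while the other two costs are polynomial. We make all three costs optimal at once. For every target and every isotropic log-concave distribution, our algorithm uses $O(n\log\frac1\epsilon+\log\frac1\delta)$ labels and $O((n+\log\frac1\delta)/\epsilon)$ instances. It spends $O(n)$ operations per instance and stores $O(n)$ numbers.

We also prove that under the Gaussian distribution every learner must read $\Omega(n^2/\epsilon)$ coordinates, even if all labels are free. The time complexity of the problem at constant confidence is therefore $\Theta(n^2/\epsilon)$.

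The bounds remain tight under random classification noise of rate $\eta$, with an additional factor $(1-2\eta)^{-2}$. Under bounded (Massart) noise the algorithm meets the known lower bound on labels up to a constant factor. It also improves the instance and time bounds of Yan and Zhang by a factor polynomial in $1/(1-2\eta)$.

## 1 Introduction

A filtering algorithm has two oracles. *Sample* returns a random instance $x\in\mathbb R^n$, and *Label* returns the label of that instance. We study targets of the form $\operatorname{sign}\langle w,x\rangle$. A hypothesis is *$\epsilon$-close* if it differs from the target on a set of probability at most $\epsilon$.

The Query By Committee algorithm (QBC) [SOS92, FSST97] requests a label when two random consistent hypotheses disagree. Fine, Gilad-Bachrach and Shamir generated these hypotheses by random walks in convex bodies, and obtained the following result.

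**Theorem 1 ([FGS, Theorem 4]).** *Let the instances and the target be uniformly distributed. With probability $1-\delta$, an implementation of QBC returns an $\epsilon$-close hypothesis using $m_0=\mathrm{Poly}(n,1/\epsilon,1/\delta)$ instances, $O(n\log(m_0/\delta))$ labels, and polynomial time per instance.*

Later algorithms request labels near the boundary of the current hypothesis [DKM05, BBZ07]. Balcan and Long [BL13] handle every isotropic log-concave distribution with $O((n+\log\frac1\delta+\log\log\frac1\epsilon)\log\frac1\epsilon)$ labels, computing a consistent separator in each round. The work closest to ours is that of Yan and Zhang, who bound all three costs of a perceptron algorithm and allow noise.

**Theorem 2 ([YZ17]).** *Let the instances be uniform on the sphere, and let each label be flipped with probability at most $\eta<1/2$. Put $\beta=1-2\eta$ and $\Lambda=\log\frac n{\beta^2}+\log\frac1\delta+\log\log\frac1\epsilon$.*

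1. *Given an initial hypothesis at an acute angle to the target, an $\epsilon$-close hypothesis can be found with probability $1-\delta$ using $O(n\beta^{-2}\Lambda\log\frac1\epsilon)$ labels, $O(n\beta^{-3}\Lambda^2\epsilon^{-1}\log\frac1\epsilon)$ instances, and $O(n)$ time per instance.*
2. *For $n>4$, $\epsilon\le\frac1{4\pi}$ and $\delta\le\frac14$, every learner needs $\Omega(\beta^{-2}(n\log\frac1\epsilon+\eta\log\frac1\delta))$ labels.*

For log-concave distributions, Zhang and Li [ZL21] treat bounded noise and Shen [She21] treats adversarial noise. Both lose polylogarithmic factors. It is also known that $\Omega(n/\epsilon)$ instances are necessary [Lon95, BL13]. This does not determine the running time, since a learner might dismiss most instances after reading a few coordinates.

### 1.1 Summary of Results

We present a filtering algorithm called *Query By Walk* (QBW, Section 2). Our main result (Theorem 3) bounds its costs, and Theorem 4 gives lower bounds. The table omits constant factors. In its first three rows, the time is $n$ times the number of instances.

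| | Labels | Instances |
|---|---|---|
| [YZ17], uniform distribution | $n\beta^{-2}\Lambda\log\frac1\epsilon$ | $n\beta^{-3}\Lambda^2\epsilon^{-1}\log\frac1\epsilon$ |
| QBW, log-concave, bounded noise | $\beta^{-2}(n\log\frac1\epsilon+\log\frac1\delta)$ | $\beta^{-5/2}(n+\log\frac1\delta)/\epsilon$ |
| QBW, log-concave, no noise or random noise | $\beta^{-2}(n\log\frac1\epsilon+\log\frac1\delta)$ | $\beta^{-2}(n+\log\frac1\delta)/\epsilon$ |
| Lower bound | $\beta^{-2}n\log\frac1\epsilon$ | $\beta^{-2}n/\epsilon$, and time $\beta^{-2}n^2/\epsilon$ |

Without noise, the gain over the later work consists of logarithmic factors, and the lower bounds show that no larger gain is possible. The algorithm also tolerates adversarial label noise of rate $\Omega(\epsilon)$ at the noiseless cost (Section 5).

QBW does not sample from the version space. It runs one random walk on the sphere, driven by the labels. Its committee consists of the positions of the walk at the beginning and at the end of a round. If they are close, it refines its scale, and otherwise it retreats to a coarser one. The ability to retreat removes the need for every round to succeed.

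Several ingredients have earlier sources. Perceptron steps inside a band appear in [DKM05, YZ17, ZL21]. A localization width proportional to $\sqrt{1-2\eta}$ appears in [DKTZ20]. Retreating after a failed check is the idea behind noisy binary search [FRPU94], and distance travelled is used to control step sizes in [PDF20]. We start from an average of signed examples, as in [Ser99], and analyze the walk by exponential drift [Haj82]. Learning from few coordinates has been studied mainly for regression [CSS11, HK12].

### 1.2 Mathematical Notation

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. The target $w$ is an arbitrary unit vector. Arithmetic operations, square roots and comparisons have unit cost. The pairs $(x,y)$, with $y\in\{-1,1\}$, are independent and identically distributed.

**Definition 1.** Let $0<\beta\le\bar\beta\le1$. A *$(\beta,\bar\beta,\nu)$-teacher* is one for which
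$$\mathbb E[y\mid x]=b(x)\operatorname{sign}\langle w,x\rangle+r(x),\qquad \beta\le b(x)\le\bar\beta,\qquad \mathbb E|r(x)|\le\nu .$$
We write $a=\sqrt{\beta/\bar\beta}$.

This covers the usual models:

- A noiseless teacher has parameters $(1,1,0)$.
- Random classification noise of rate $\eta$ gives $(1-2\eta,1-2\eta,0)$.
- Bounded noise gives $(1-2\eta,1,0)$.
- Arbitrary noise of total probability $\eta$ gives $(1,1,2\eta)$.

### 1.3 Some Facts about Log-Concave Distributions

**Definition 2.** Let $0<\kappa\le1$. A distribution is *$\kappa$-regular* if, for all orthonormal $u,v$, the pair $(\langle u,x\rangle,\langle v,x\rangle)$ has a density $f$ with
$$f\ge\kappa\ \text{ on }[-\kappa,\kappa]^2,\qquad f(z,s)\le\kappa^{-1}e^{-\kappa(|z|+|s|)}\ \text{ everywhere.}$$

Conditions of this kind are used in [DKTZ20, ZL21]. Every isotropic log-concave distribution is $\kappa$-regular for a universal $\kappa$. Indeed, its planar marginals are isotropic and log-concave. Such densities are bounded below near the origin [LV07] and decay exponentially [KLT09], with universal constants.

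This includes the standard Gaussian and, after scaling, the uniform distribution on the ball. The uniform distribution on the sphere reduces to these by multiplying each instance by an independent random radius, which changes no label.

Below, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\kappa$.

Two unit vectors $u,w$ at angle $\varphi$ disagree on two planar sectors of angle $\varphi$. Integrating the upper density bound gives
$$\Pr[\operatorname{sign}\langle u,x\rangle\ne\operatorname{sign}\langle w,x\rangle]\le2\kappa^{-3}\varphi\le\pi\kappa^{-3}|u-w|. \tag{1}$$

## 2 The Query By Walk Algorithm

The algorithm receives $\epsilon,\delta,\kappa,\beta,\bar\beta$. Define
$$\lambda=\ln\frac{64}\delta,\qquad \gamma=\frac{\kappa^{11}}{7000},\qquad \rho=\frac{\kappa^5\gamma\beta^2}{96},\qquad \theta_\ell=\frac{2^{-\ell}}{100}.$$
Let $J\ge0$ be the least integer with $3\pi\kappa^{-3}\theta_J\le\epsilon$. Then $J=O(\log\frac1\epsilon)$ and $\theta_J\ge c\epsilon$. For $0\le\ell\le J$ put
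$$N_\ell=n+2^{\ell-J}\lambda .$$

### 2.1 The Walk at a Fixed Scale

For a unit vector $u$, define the band
$$B(u,\theta)=\{x:\ |\langle u,x\rangle|\le\Delta,\ |x|^2\le8\kappa^{-6}n\},\qquad \Delta=\kappa^4a\theta/40 .$$

**Procedure Walk$(u,\theta,N)$:**

Set $h=\gamma\beta\theta/N$. Repeat the following $T=\lceil18N/\rho\rceil$ times, and then return $u$.

1. Call *Sample* until it returns some $x\in B(u,\theta)$.
2. Call *Label* to get $y$, and put $g=x-\langle u,x\rangle u$.
3. Replace $u$ by $(u+hyg)/|u+hyg|$.

### 2.2 Choosing the Scale

**Algorithm QBW:**

1. Label $\lceil\lambda/\rho\rceil$ instances, and let $u$ be the unit vector in the direction of $\sum y_ix_i$ (any unit vector if the sum is zero).
2. Replace $u$ by Walk$(u,\theta_0,n+\lambda)$, ten times in succession. Store the result as the *anchor* $u_*$, and set the *level* $\ell=0$.
3. Compute $u'=\text{Walk}(u,\theta_\ell,140N_\ell)$, keeping a copy of $u$.
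4. **If** $|u'-u|\le14\theta_\ell$ and $|u'-u_*|\le1$, declare an *agreement*. If $\ell=J$, output $u'$ and stop. Otherwise set $u=u'$ and increase $\ell$ by one.
5. **Else** declare a *disagreement* and replace $\ell$ by $\max(\ell-1,0)$. If the new level is $0$, set $u=u_*$. Otherwise keep $u$.
6. Return to step 3.

We call one execution of steps 3–5 a *round*.

## 3 Bounds on the Progress of the Walk

Write $w=u\cos\varphi+v\sin\varphi$, where $\varphi\in[0,\pi]$ and $v\perp u$ is a unit vector. Put $s=\langle v,x\rangle$. The first lemma shows that a labeled instance from the band pushes $u$ toward $w$ on average.

**Lemma 1.** *Suppose that $\nu\le c_0a\beta^2\epsilon$, where $c_0>0$ is sufficiently small in terms of $\kappa$. Let $\theta_J\le\theta\le\theta_0$ and $B=B(u,\theta)$. Then:*

1. $\Pr[B]\ge\kappa^2\Delta$.
2. *If $\sin\varphi\ge\theta/3$, then $\mathbb E[ys\mid B]\ge\kappa^5\beta/16$.*
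3. *For $0\le t\le\kappa/2$, $\ \mathbb E[e^{-tys}\mid B]\le\exp(-t\,\mathbb E[ys\mid B]+64\kappa^{-6}t^2)$.*

*Proof.* Let $A=\{|\langle u,x\rangle|\le\Delta\}$. Since $\Delta\le\kappa$, regularity gives
$$\Pr[A]\le4\kappa^{-2}\Delta,\qquad \Pr[A,\ |s|\ge\kappa/2]\ge2\kappa^2\Delta,\qquad \mathbb E[s^2;A]\le8\kappa^{-4}\Delta .$$
The last bound holds for every unit direction orthogonal to $u$. By the first bound it also holds for the direction $u$. Summing over an orthonormal basis gives $\mathbb E[|x|^2;A]\le8\kappa^{-4}n\Delta$, so $\Pr[A\setminus B]\le\kappa^2\Delta$ by Markov's inequality. Hence $\Pr[B,\ |s|\ge\kappa/2]\ge\kappa^2\Delta$, which proves part 1. It also follows that
$$\mathbb E[|s|\mid B]\ge\kappa^5/8,\qquad\text{and given $B$ the density of $s$ is at most }2\kappa^{-3}e^{-\kappa|s|}. \tag{2}$$

For part 2, the signs of $\langle w,x\rangle$ and $s$ coincide whenever $|s|>s_0:=3\Delta/\theta=3\kappa^4a/40$. Therefore
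$$b(x)\operatorname{sign}\langle w,x\rangle\,s\ \ge\ \beta|s|-2\bar\beta|s|\mathbf 1\{|s|\le s_0\}.$$
By (2), the subtracted term has conditional expectation at most $4\kappa^{-3}\bar\beta s_0^2\le\kappa^5\beta/32$. Since $|r|\le2$, the Cauchy–Schwarz inequality gives
$$\mathbb E[|rs|\mid B]\le\sqrt{\frac{2\nu}{\Pr[B]}\,\mathbb E[s^2\mid B]}\le C\sqrt{\frac{\nu}{a\theta}}\le\frac{\kappa^5\beta}{32}$$
for small $c_0$. Subtracting these two losses from $\kappa^5\beta/8$ proves part 2.

Part 3 follows from $e^\xi\le1+\xi+\xi^2e^{|\xi|}$, because (2) gives $\mathbb E[s^2e^{\kappa|s|/2}\mid B]\le64\kappa^{-6}$. □

The next lemma does not assume that the scale $\theta$ matches the distance to the target. Its failure probability does not depend on the length of the walk.

**Lemma 2.** *Under the assumptions of Lemma 1, let $N\ge n$ and $|u-w|\le3/2$. With probability at least $1-6e^{-N}$, the output $u'$ of Walk$(u,\theta,N)$ satisfies*
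$$|u'-w|\le\max\{3\theta,\ |u-w|-15\theta\}. \tag{3}$$

*Proof.* Let $u_t$ be the position after $t$ steps, and let $d_t=|u_t-w|$. Define
$$\chi(d)=\min\{1,\max\{0,d/\theta-1\}\},\qquad H(d)=\int_0^d\chi,\qquad M_t=e^{NH(d_t)/\theta}.$$
The function $H$ is nondecreasing, $H(2\theta)=\theta/2$, and $d-3\theta/2\le H(d)\le d$. The map $p\mapsto H(|p|)$ has gradient $\chi(|p|)p/|p|$. This gradient is $(1/\theta)$-Lipschitz, since both $\chi'(d)$ and $\chi(d)/d$ lie in $[0,1/\theta]$.

Consider one step, with $\varphi$ and $s$ defined relative to $u_t$. Since $g\perp u_t$, normalization is the projection onto the unit ball, and it does not increase the distance to $w$. Also $\langle u_t-w,g\rangle=-s\sin\varphi$ and $\sin\varphi=d_t\cos(\varphi/2)$. Thus
$$H(d_{t+1})\le H(d_t)-h\chi(d_t)\cos(\varphi/2)\,ys+\frac{h^2|g|^2}{2\theta}.$$
Using $|g|^2\le8\kappa^{-6}N$, we obtain
$$M_{t+1}/M_t\le\exp\big(-\gamma\beta\chi(d_t)\cos(\varphi/2)\,ys+4\kappa^{-6}\gamma^2\beta^2\big).$$

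Let $\tau$ be the first time at which $d_t>7/4$. For $t<\tau$ we have $\cos(\varphi/2)\ge1/3$. If also $\chi(d_t)>0$, then $\sin\varphi\ge\theta/3$. Since $68\kappa^{-6}\gamma^2\beta^2\le\rho$, Lemma 1 yields
$$\mathbb E[M_{t+1}\mid\text{past}]\le e^{\rho-2\rho\chi(d_t)}M_t\qquad(t<\tau). \tag{4}$$

In particular, $e^{-\rho t}M_t$ stopped at $\tau$ is a supermartingale. If $\tau\le T$, then $M_\tau/M_0\ge e^{N/(4\theta)-3N/2}\ge e^{23N}$. As $\rho T\le19N$, we get $\Pr[\tau\le T]\le e^{-N}$.

At every time, either $\chi(d_t)=1$ or $M_t\le e^{N/2}$. So (4) also gives, for $t<\tau$,
$$\mathbb E[M_{t+1}\mid\text{past}]\le e^{-\rho}M_t+(e^\rho-e^{-\rho})e^{N/2}.$$
We iterate, noting that $(e^\rho-e^{-\rho})/(1-e^{-\rho})=1+e^\rho\le4$, and find
$$\mathbb E[M_T;\ \tau>T]\le e^{-18N}M_0+4e^{N/2}.$$
If (3) fails, then $M_T\ge e^{3N/2}$ and $M_T\ge e^{-17N}M_0$. By Markov's inequality, (3) fails together with $\tau>T$ with probability at most $5e^{-N}$. □

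## 4 Deriving the Main Results

**Theorem 3.** *Let the instances be drawn from a $\kappa$-regular distribution on $\mathbb R^n$, for example from any isotropic log-concave distribution. Let $\epsilon,\delta\in(0,1/2)$ and let $w$ be any target. Suppose that the labels come from a $(\beta,\bar\beta,\nu)$-teacher with $\nu\le c_0a\beta^2\epsilon$. With probability at least $1-\delta$, algorithm QBW*

- *returns an $\epsilon$-close linear separator,*
- *requests $O\big(\beta^{-2}(n\log\frac1\epsilon+\log\frac1\delta)\big)$ labels,*
- *draws $O\big((n+\log\frac1\delta)/(a\beta^2\epsilon)\big)$ instances.*

*It makes one pass over the instances, spends $O(n)$ operations on each, and stores $O(n)$ numbers.*

*Proof.* We treat labels, correctness, and then instances and time. We use two lemmas from Appendix A.

By Lemma 3, $|u_*-w|\le3\theta_0$ except with probability $61e^{-\lambda}$. Fix such an anchor. Every round starts within distance $1$ of $u_*$, and hence within distance $3/2$ of $w$. Call a round *good* if it satisfies (3), and *bad* otherwise. By Lemma 2, a round at level $\ell$ is bad with conditional probability at most $6e^{-140N_\ell}$.

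Give each round at level $\ell$ a weight $\omega_\ell$, where
$$0<\omega_\ell\le N_\ell,\qquad \omega_\ell\le\omega_{\ell+1}\le2\omega_\ell, \tag{5}$$
and let $S=\sum_{\ell=0}^J\omega_\ell$. Let $W$ be the total weight of the rounds played so far, and $W_{\rm bad}$ that of the bad ones. Lemma 4 states that, except with probability $e^{-\lambda}$, at all times
$$W\le2S+\lambda,\qquad W_{\rm bad}\le(S+\lambda)/64. \tag{6}$$
We apply this with two choices of weights.

*Labels.* Take $\omega_\ell=N_\ell$, so that $S\le n(J+1)+2\lambda$. By (6) the algorithm stops. A round at level $\ell$ requests $O(N_\ell/\beta^2)$ labels, so the rounds together request $O((n(J+1)+\lambda)/\beta^2)$. Steps 1 and 2 request another $O((n+\lambda)/\beta^2)$.

*Correctness.* Take $\omega_\ell=2^{\ell-J}(n+\lambda)$, so that $S\le2(n+\lambda)$. Then (6) gives $W_{\rm bad}<n+\lambda=\omega_J$. Hence no round at level $J$ is bad. The last round is an agreement at level $J$, so $|u'-w|\ge|u-w|-14\theta_J$. Together with (3), this forces $|u'-w|\le3\theta_J$. By (1), the output is $\epsilon$-close.

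*Instances and time.* At scale $\theta_\ell$, the number of instances drawn in one step of the walk is geometric, given the past. By Lemma 1 its mean is at most
$$\mu_\ell=\frac{40}{\kappa^6a\theta_\ell}=2^{\ell-J}\mu_J,\qquad\text{where }\mu_J=O\Big(\frac1{a\epsilon}\Big).$$
A geometric variable $G$ with mean at most $\mu$ satisfies $\mathbb Ee^{tG}\le(1-t\mu)^{-1}\le e^{2t\mu}$ for $0\le t\le1/(2\mu)$. Take $t=1/(2\mu_J)$ and apply the maximal inequality for nonnegative supermartingales. Except with probability $e^{-\lambda}$, all the walks together draw at most
$$2\sum_{\text{steps}}\mu_\ell+2\lambda\mu_J$$
instances.

The second choice of weights gives
$$\sum_{\text{rounds}}2^{\ell-J}N_\ell\le W\le5(n+\lambda).$$
So the rounds contribute $O(\beta^{-2}\mu_J(n+\lambda))$ to the sum over steps. The ten walks of step 2 obey the same bound, and step 1 draws $O(\lambda/\beta^2)$ instances. This proves the bound on instances.

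Each instance requires a constant number of vector operations. The algorithm stores a constant number of vectors and counters. The failure probabilities add up to $64e^{-\lambda}=\delta$. □

We next show that these costs are necessary. In the second part, the learner may interleave its reads among the instances in any way, and may output any classifier.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let the instances be standard Gaussian, and let each label be flipped independently with probability $(1-\beta)/2$, where $0<\beta\le1$. Let $\epsilon\le1/160$. Suppose that a learner has any finite number of instances, and for every target returns an $\epsilon$-close hypothesis with probability at least $2/3$.*

1. *If it requests at most $K$ labels, then $K\ge c\beta^{-2}n\log\frac1\epsilon$, even if all instances are shown to it for free.*
2. *If it reads at most $R$ coordinates in total, then $R\ge cn^2/(\beta^2\epsilon)$, even if all labels are shown to it for free.*

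*In particular, it needs $\Omega(n/(\beta^2\epsilon))$ instances and $\Omega(n^2/(\beta^2\epsilon))$ time.*

Part 1 is a standard argument, included for completeness. Part 2 is the new statement.

*Proof.* Let $P_w$ be the law of the learner's transcript, including its random choices, when the target is $w$. Let $Q$ be any reference law of the transcript. Suppose that, under some prior on targets, each fixed classifier is $\epsilon$-close with probability at most $q\le1/2$. Data processing, applied to the event of success, gives Fano's inequality in the form
$$\sup_w\mathrm{KL}(P_w\|Q)\ \ge\ \mathrm{kl}(2/3\,\|\,q)\ \ge\ c\ln(1/q). \tag{7}$$
Here $w$ ranges over the support of the prior, and $\mathrm{kl}$ is the divergence between Bernoulli laws.

For part 1, use the uniform prior. Two targets at angle $\varphi$ disagree with probability $\varphi/\pi$. The targets that are $\epsilon$-close to a fixed classifier thus lie in a cap of angle $2\pi\epsilon$, and we may take $q=(2\pi\epsilon)^{n-1}$. Let $Q$ assign labels by fair coins. Each new label contributes at most $\mathrm{kl}(\frac{1+\beta}2\|\frac12)\le\beta^2$ to the divergence, and (7) proves the claim.

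For part 2, put $k=\lfloor n/2\rfloor$, $\theta=80\epsilon\le1/2$ and $e=(1,\dots,1)/\sqrt n$. Use the unnormalized targets
$$w_\sigma=e+\theta\sigma/\sqrt n,\qquad \sigma\text{ uniform in }\{-1,1\}^k\times\{0\}^{n-k}.$$

Suppose that $\sigma$ and $\sigma'$ differ in at least $k/4$ places. Then $|w_\sigma-w_{\sigma'}|\ge\theta/2$. For every real $t$,
$$|w_\sigma-tw_{\sigma'}|\ \ge\ \max\Big\{\frac{|1-t|}{\sqrt2},\ \frac\theta2-\frac32|1-t|\Big\}\ \ge\ \frac\theta8 .$$
The first bound comes from the last $n-k$ coordinates, and the second from the triangle inequality. As $|w_\sigma|\le3/2$, the angle between the two targets is at least $\theta/12>2\pi\epsilon$. No classifier is $\epsilon$-close to both. By Hoeffding's inequality we may therefore take $q=\min\{1/2,e^{-k/8}\}$.

Under $Q$, let the label before flipping be $\operatorname{sign}(\langle e,x\rangle+\theta\xi)$, where $\xi$ is an independent standard Gaussian. Lemma 6 in Appendix B shows that
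$$\mathrm{KL}(P_{w_\sigma}\|Q)\le C\beta^2\theta R/n\qquad\text{for every }\sigma .$$
By (7), $C\beta^2\theta R/n\ge cn$, as required. The bound on instances follows because $m$ instances have only $nm$ coordinates. □

QBW can be stopped as soon as it exceeds the bounds of Theorem 3, so the two theorems are directly comparable.

**Corollary 1.** *Let $\epsilon\le1/160$ and $e^{-n}\le\delta\le1/3$. For Gaussian instances, without noise or with random classification noise, the optimal numbers of labels, instances and operations are*
$$\Theta\Big(\frac{n\log(1/\epsilon)}{\beta^2}\Big),\qquad\Theta\Big(\frac n{\beta^2\epsilon}\Big),\qquad\Theta\Big(\frac{n^2}{\beta^2\epsilon}\Big).$$
*QBW attains all three bounds, and does so on every isotropic log-concave distribution.*

## 5 The Assumptions on the Teacher and the Sample Distribution

Theorem 3 needs no prior on the target. We record what it gives for two stronger kinds of noise.

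**Corollary 2.** *Let the distribution be isotropic and log-concave. Each of the following holds with probability at least $1-\delta$, with $O(n)$ operations per instance.*

1. *Under bounded noise of rate $\eta$, QBW returns an $\epsilon$-close separator using*
$$O\Big(\frac{n\log\frac1\epsilon+\log\frac1\delta}{(1-2\eta)^2}\Big)\text{ labels}\quad\text{and}\quad O\Big(\frac{n+\log\frac1\delta}{(1-2\eta)^{5/2}\,\epsilon}\Big)\text{ instances.}$$
2. *If the labels are arbitrary subject to $\Pr[y\ne\operatorname{sign}\langle w,x\rangle]\le c_0\epsilon/2$, then QBW returns an $\epsilon$-close separator at the noiseless cost.*

*Proof.* Apply Theorem 3 with the parameters $(1-2\eta,1,0)$ and $(1,1,c_0\epsilon)$ respectively. □

The label bound in part 1 matches the lower bound of Theorem 2 whenever $\delta\ge\epsilon^n$. When $\eta$ is bounded away from zero, it matches for every $\delta$ in the range of that theorem.

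Regularity extends beyond log-concavity. Any mixture of $\kappa$-regular distributions is $\kappa$-regular. A distribution whose density relative to a $\kappa$-regular one lies in $[1/\Gamma,\Gamma]$ is $(\kappa/\Gamma)$-regular. Both facts are immediate from Definition 2, so Theorem 3 covers these distributions too.

The notion of smoothness in [FGS] bounds the density only from above, and we make no claim under that condition alone. Some assumption on the distribution is necessary for logarithmic label complexity [Das04, Sha26].

## 6 Conclusions and Further Research

For linear separators under the Gaussian distribution, labels, instances and time can be minimized together up to constant factors. The same bounds hold for every isotropic log-concave distribution, with linear memory.

One gap remains. When the noise rate varies with the instance, our bounds on instances and time exceed the lower bounds by a factor $(1-2\eta)^{-1/2}$. This factor comes from the width of the band in Lemma 1, and we do not know whether an efficient algorithm can avoid it. It would also be interesting to learn in linear memory when the covariance is unknown and badly conditioned.

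## A Lemmas for QBW

**Lemma 3.** *Under the assumptions of Theorem 3, $|u_*-w|\le3\theta_0$ with probability at least $1-61e^{-\lambda}$.*

*Proof.* Here let $s=\langle w,x\rangle$, with no conditioning on a band. By regularity, $\mathbb E|s|\ge\kappa^4$ and the density of $s$ obeys the bound in (2). Thus
$$\mathbb E[ys]\ge\beta\kappa^4-\sqrt{2\nu\,\mathbb Es^2}\ge\kappa^5\beta/16$$
for small $c_0$. As in part 3 of Lemma 1, $\mathbb Ee^{-\gamma\beta ys}\le e^{-6\rho+\rho}\le e^{-\rho}$. So the sum in step 1 has positive inner product with $w$, except with probability $e^{-\lambda}$. In that case $|u-w|\le\sqrt2<3/2$.

Now apply Lemma 2 to the ten walks of step 2. Each fails with probability at most $6e^{-\lambda}$, and (3) keeps the distance below $3/2$. Since $10\cdot15\theta_0=3/2$, the final distance is at most $3\theta_0$. □

**Lemma 4.** *Suppose that $|u_*-w|\le3\theta_0$ and that the weights satisfy (5). With probability at least $1-e^{-\lambda}$, the bounds (6) hold after every round.*

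*Proof.* Consider a good round at level $\ell$, and write $d=|u-w|$ and $d'=|u'-w|$. If $|u'-u|\le14\theta_\ell$, then $d'>d-15\theta_\ell$, so (3) gives $d'\le3\theta_\ell$. In that case $|u'-u_*|\le6\theta_0<1$, and the round is an agreement. Otherwise
$$14\theta_\ell<d+d'\le d+\max\{3\theta_\ell,d\},$$
which forces $d>7\theta_\ell$. We have shown:

- A good agreement ends with $d'\le3\theta_\ell$.
- A good disagreement starts with $d>7\theta_\ell$. It cannot occur at level $0$, where $u=u_*$.

Let $\psi(t)=\min\{1,\max\{0,t-6\}\}$. To the state $(u,\ell)$ assign the potential
$$\Psi=\sum_{j=1}^{\ell}\omega_j\,\psi(|u-w|/\theta_j).$$
It is nonnegative and initially zero. A round at level $\ell$ that does not stop the algorithm changes it as follows.

- A good agreement sets $\Psi$ to zero, because $3\theta_\ell=6\theta_{\ell+1}$.
- A disagreement deletes the last term, if there is one, and leaves the others unchanged. If the round is good, the deleted term equals $\omega_\ell$.
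- A bad agreement moves $u$ by at most $14\theta_\ell$. It increases $\Psi$ by at most $\omega_{\ell+1}+14\sum_{j\le\ell}2^{j-\ell}\omega_j\le30\omega_\ell$.

So the good disagreements have total weight at most $30W_{\rm bad}$, and all disagreements have total weight at most $31W_{\rm bad}$.

Between two agreements at level $\ell$ there is a disagreement at level $\ell+1$, whose weight is at least $\omega_\ell$. The agreements therefore have total weight at most $S+31W_{\rm bad}$. Hence, on every run,
$$W\le S+62W_{\rm bad}. \tag{8}$$

Given the past, a round at level $\ell$ is bad with probability $p\le6e^{-140N_\ell}\le e^{-128N_\ell}/128$. Since $\omega_\ell\le N_\ell$,
$$1+p(e^{128\omega_\ell}-1)\le1+128p\,\omega_\ell e^{128\omega_\ell}\le1+\omega_\ell\le e^{\omega_\ell}.$$
Thus $\exp(128W_{\rm bad}-W)$ is a supermartingale with initial value $1$. By the maximal inequality, except with probability $e^{-\lambda}$ we have $128W_{\rm bad}\le W+\lambda$ at all times. Together with (8), this gives (6). □

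## B Lemmas for the Lower Bound

We keep the notation $k,\theta,e,w_\sigma,Q$ from the proof of Theorem 4, and fix $\sigma$. Note that $n/3\le k\le n/2$. All constants in this appendix are universal. Let $\Phi$ be the standard normal distribution function, and define
$$p(x)=2\cdot\mathbf 1\{\langle w_\sigma,x\rangle>0\},\qquad q(x)=2\Phi(\langle e,x\rangle/\theta),\qquad L(p,q)=p\ln\frac pq-p+q .$$
Both $p$ and $q$ are probability densities relative to the standard Gaussian. The function $L$ is nonnegative and jointly convex. The symbol $\mathbb E$ denotes expectation over a standard Gaussian $x$.

Consider a deterministic rule that reads coordinates of $x$ adaptively and stops after $\tau$ reads. For the analysis, let it then read the remaining coordinates in a fixed order. Let $\mathcal F_j$ be generated by the first $j$ reads, and put $p_j=\mathbb E[p\mid\mathcal F_j]$ and $q_j=\mathbb E[q\mid\mathcal F_j]$.

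**Lemma 5.** *For every such rule,*
$$\mathbb E\,L(p_\tau,q_\tau)\le C\theta\,\mathbb E\tau/n\qquad\text{and}\qquad \mathbb E\tau\le C\,\mathbb E[p\,\tau].$$

*Proof.* Let $z_j$ and $Z_j$ be the sums of $x_i/\sqrt n$ and of $\sigma_ix_i/\sqrt n$ over the first $j$ coordinates read. Both are martingales whose increments are conditionally Gaussian, with variance at most $1/n$. For every stopping time $\tau'\le\tau$ we therefore have
$$\mathbb Ez_{\tau'}^2,\ \mathbb EZ_{\tau'}^2\le\frac{\mathbb E\tau}n,\qquad \mathbb EZ_{\tau'}^4\le\sum_{j<n}\mathbb E\Big[\frac{6Z_j^2}n+\frac3{n^2};\ \tau'>j\Big]\le\frac{9\,\mathbb E\tau}n . \tag{9}$$
The last step uses $\mathbb E[Z_j^2;\tau'>j]\le\mathbb EZ_{\tau'\wedge j}^2$.

*Early stopping.* For $j\le k$, let $\alpha$ and $\alpha_0$ be the norms of $w_\sigma$ and $e$ on the unread coordinates, and let $\alpha'=\sqrt{\alpha_0^2+\theta^2}$. Then $\alpha,\alpha'\ge1/3$ and $|\alpha-\alpha'|\le2\theta$. Moreover
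$$p_j=2\Phi(A),\quad q_j=2\Phi(A'),\qquad A=\frac{z_j+\theta Z_j}{\alpha},\quad A'=\frac{z_j}{\alpha'}. \tag{10}$$
Data processing for two Gaussians of unit variance gives
$$L(p_j,q_j)\le2\,\mathrm{kl}(\Phi(A)\|\Phi(A'))\le(A-A')^2\le C\theta^2(z_j^2+Z_j^2).$$
By (9), $\mathbb E[L(p_\tau,q_\tau);\tau\le k]\le C\theta^2\,\mathbb E\tau/n$.

*Late stopping.* Put $t=z_n/\theta$, so that $p=2\cdot\mathbf 1\{t+Z_n>0\}$ and $q=2\Phi(t)$. If $|t|>|Z_n|$, then $L(p,q)\le C\Phi(-|t|)$. In every case $L(p,q)\le C(1+t^2)$. Together these give
$$L(p,q)\le C\,\frac{1+Z_n^4}{1+t^2}.$$

Given $\mathcal F_k$, the variable $\xi=z_n-z_k$ is a centered Gaussian with variance in $[1/2,1]$. Also $Z_n-Z_k=\varrho\xi+\xi'$, where $|\varrho|\le1$ and $\xi'$ is an independent centered Gaussian with variance at most $1$. Hence
$$\mathbb E[1+Z_n^4\mid\mathcal F_k,\xi]\le C(1+Z_k^4)(1+\xi^4).$$
The density of $\xi$ multiplied by $1+\xi^4$ is bounded, so
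$$\mathbb E[L(p,q)\mid\mathcal F_k]\le C(1+Z_k^4)\int\frac{d\xi}{1+(z_k+\xi)^2/\theta^2}\le C\theta(1+Z_k^4).$$
The event $\{\tau>k\}$ belongs to both $\mathcal F_\tau$ and $\mathcal F_k$. By Jensen's inequality and (9),
$$\mathbb E[L(p_\tau,q_\tau);\tau>k]\le\mathbb E[L(p,q);\tau>k]\le C\theta\Big(\frac{\mathbb E\tau}k+\mathbb EZ_{\tau\wedge k}^4\Big)\le\frac{C\theta\,\mathbb E\tau}n .$$
This proves the first claim.

*Comparing the costs.* Let $m_j=z_j+\theta Z_j$. Let $\tau'$ be the minimum of $\tau$, $k$, and the first time at which $|m_j|\ge1$. For $j<\tau'$, (10) gives $p_j\ge2\Phi(-3)$. Thus
$$\mathbb E[p\,\tau]\ge\sum_j\mathbb E[p_j;\tau'>j]\ge c\,\mathbb E\tau'.$$
The increments of $m_j$ have variance at most $9/(4n)$, so
$$\Pr[\tau>\tau']\le\mathbb Em_{\tau'}^2+\frac{\mathbb E\tau'}k\le\frac{6\,\mathbb E\tau'}n .$$
It follows that $\mathbb E\tau\le\mathbb E\tau'+n\Pr[\tau>\tau']\le7\,\mathbb E\tau'$, which proves the second claim. □

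**Lemma 6.** *If a learner sees all labels and reads at most $R$ coordinates, then $\mathrm{KL}(P_{w_\sigma}\|Q)\le C\beta^2\theta R/n$.*

*Proof.* Since the labels are known, reading a coordinate of $x$ is equivalent to reading that coordinate of $yx$. Under both laws, $y$ is a fair coin independent of $yx$. The vector $yx$ has Gaussian-relative density $\tilde p=1-\beta+\beta p$ under $P_{w_\sigma}$, and $\tilde q=1-\beta+\beta q$ under $Q$.

We may therefore fix the labels and the learner's random choices. What remains is a deterministic procedure that reads coordinates of independent vectors.

If these vectors were standard Gaussian, the unread coordinates would remain independent standard Gaussians given the transcript. So the likelihood ratio of the transcript is a product over the vectors. The factor for each vector is the ratio of the averages of $\tilde p$ and $\tilde q$ over its unread coordinates. Accordingly, the divergence is a sum with one term for each vector.

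Fix one vector, and condition on all the others under $P_{w_\sigma}$. The learner's treatment of this vector is then a rule as in Lemma 5. Since $\tilde p_\tau$ and $\tilde q_\tau$ both have mean $1$, its conditional contribution to the divergence is
$$\mathbb E\big[\tilde p_\tau\ln(\tilde p_\tau/\tilde q_\tau)\big]=\mathbb E\,L(\tilde p_\tau,\tilde q_\tau).$$

For numbers $p\in[0,2]$ and $q\in(0,2]$ we have
$$L(1-\beta+\beta p,\ 1-\beta+\beta q)\le8\beta^2L(p,q).$$
Indeed, for $\beta>1/2$, convexity bounds the left side by $\beta L(p,q)$. For $\beta\le1/2$, the left side is at most $2\beta^2(p-q)^2$, while $L(p,q)\ge(p-q)^2/4$.

By the two parts of Lemma 5, the contribution is thus at most
$$C\beta^2\theta\,\mathbb E\tau/n\ \le\ C'\beta^2\theta\,\mathbb E[\tilde p\,\tau]/n .$$
The quantity $\mathbb E[\tilde p\,\tau]$ is the conditional expected number of reads from this vector under $P_{w_\sigma}$. We average over the other vectors and sum over all vectors. The expected numbers of reads add up to at most $R$, and the lemma follows. □
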